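\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cK}{\mathcal K}
\allowdisplaybreaks

\begin{document}

\title{Entanglement-Assisted Dirty Paper Capacity of\\ Bosonic Gaussian Channels via Operator Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the entanglement-assisted capacity, under a mean photon number constraint, of every multimode bosonic Gaussian channel with additive i.i.d.\ classical Gaussian interference known non-causally to the sender. The general formula for channels with state involves a quantum auxiliary system of unbounded size. We show that here it suffices to take a Gaussian purification of the input, displaced linearly by the interference. The capacity is therefore an optimization over finitely many real parameters. Costa's theorem, by which known interference is free, fails in this setting. However, the loss is at most $\log_2(e/2)\approx0.443$ bits per real dimension of the interference, and this constant is optimal.
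\end{abstract}

\section{Introduction}
Beigi and Gohari~\cite{BG} derived several quantum coding theorems from a single convexity property. They named channels with state as a problem beyond their method, and expected that progress on it would need further operator convexity. Coding theorems for such channels have been obtained by other means~\cite{Dupuis,BCN,AJW}. But they involve optimizations of unbounded size, so they do not by themselves tell us what the capacity of a given channel is.

The basic classical example is Costa's dirty paper channel~\cite{Costa}. Its output is $Y=X+S+W$, where $W$ is Gaussian noise and $S$ is Gaussian interference that the sender knows in advance. The capacity is the maximum of $I(U;Y)-I(U;S)$ over an auxiliary variable $U$ and the input~\cite{GP}. Costa observed that $U=X+\alpha S$ attains the capacity of the channel without interference, so no further converse is needed.

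Now let the channel be a bosonic Gaussian channel,
\begin{equation}\label{eq:channel}
B=M_AA+M_SS+W .
\end{equation}
Here $A$ and $B$ are the vectors of input and output quadratures, $M_A,M_S$ are real matrices, and $W$ is a vector of noise operators in a centered Gaussian state. The input has $k$ modes. The interference $S\sim N(0,\Sigma)$, with $\Sigma\succ0$, is a classical real vector drawn independently for each use. The sender knows all of $S^n$ before encoding, and shares unlimited entanglement with the receiver. The total input photon number, averaged over the message and $S^n$, is at most $nP$. We write $C_E(P)$ for the supremum of the rates of classical communication with vanishing average error. By teleportation and superdense coding, the assisted quantum capacity is $C_E(P)/2$.

A \emph{strategy} is a family of states $\omega^s_{AR}$ of the input and an auxiliary quantum system $R$, indexed by the value $s$ of $S$. Its \emph{rate} is
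$$J=I(R;B)-I(R;S).$$
For finite-dimensional channels, Dupuis~\cite{Dupuis} proved that the assisted capacity is the supremum of $J$, and pointed out that he had no bound on the size of $R$. For~\eqref{eq:channel} Costa's shortcut is not available either, because the interference-free capacity turns out to be unattainable in general. One has to optimize over all quantum auxiliary systems.\\

\noindent\textbf{Our contributions:}
We carry out this optimization. The answer is a quantum version of Costa's variable.

\begin{definition}
A \emph{Costa strategy} is one whose auxiliary system $U$ has $k$ modes, with
$$A=X+\beta S,\qquad U=U_0+\alpha S .$$
Here $(X,U_0)$ is in a centered pure Gaussian state independent of $S$, and $\alpha,\beta$ are real matrices.
\end{definition}

\begin{theorem}\label{thm:main}
For every channel~\eqref{eq:channel} and $P>0$, the capacity $C_E(P)$ equals the supremum of $I(U;B)-I(U;S)$ over Costa strategies with mean input photon number at most $P$.
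\end{theorem}

Corollary~\ref{cor:single} gives an explicit formula for thermal loss, amplifier and additive noise channels, and shows that circularly symmetric interference strictly reduces their assisted capacity. Theorem~\ref{thm:gap} bounds the reduction, for every channel~\eqref{eq:channel}, by $\log(e/2)$ times the rank of $M_S$. It also shows that this constant is sharp.

The main work is the converse. We gradually rotate an arbitrary strategy into a Costa strategy with the same second moments, and show that $H(SR)-H(BR)$ never decreases along the way. The derivative is bounded below by a sum of quadratic forms, one for each pair of eigenvalues of the unknown output state. The matrices of these forms are built from the Costa strategy alone, and an operator convexity argument shows that all of them are positive semidefinite.\\

\noindent\textbf{Related works:}
The closest works are those of Dupuis~\cite{Dupuis}, whose coding theorem we use for achievability (see also~\cite{PeregEA}), and of Pereg~\cite{PeregDPC}, who studied bosonic dirty paper coding without entanglement and gave achievable rates. Without interference, Theorem~\ref{thm:main} reduces to the known optimality of Gaussian inputs~\cite{HW,BSST}. Recent Gaussian optimality results include the entropy photon-number inequality~\cite{EPnI} and the classical capacity of general Gaussian channels~\cite{ALG,GA}. These concern channels without state.

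Rotating two systems into each other and conditioning on one of them is a classical idea, used by Geng and Nair~\cite{GN} for Gaussian broadcast channels. Differentiating quantum entropies along Gaussian semigroups was used by K\"onig and Smith~\cite{KS}, and with quantum conditioning by De~Palma and Trevisan~\cite{DT}. The main new ingredient here is Theorem~\ref{thm:matrix}.

\subsection{Notation}
Logarithms are natural, and $g(x)=(x+1)\log(x+1)-x\log x$. A bar denotes entrywise complex conjugation. For a centered vector $\zeta$ of quadratures and classical variables, the \emph{moment matrix} is
$$\Gamma=\av{\zeta\zeta^T}=V+\tfrac i2\Omega\succeq0 .$$
Here $V$ is the real covariance matrix and $[\zeta_c,\zeta_l]=i\Omega_{cl}$. Subscripts denote blocks. We put $Z=(S,A)$ and $M=(M_S\ M_A)$, so that $B=MZ+W$. The channel is \emph{noisy} if $W$ contains an independent classical Gaussian summand of covariance $\epsilon I$ for some $\epsilon>0$.

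A state of a system with a continuous classical part $v$ is an operator-valued density $\rho(v)$. Traces and sums over eigenvalues then include an integral over $v$. With this convention $H=-\tr\rho\log\rho$ in all cases.

\section{Logarithmic mean and entropy}
For a matrix $\Gamma\succ0$ and numbers $p,q>0$, define
$$\cK_\Gamma(p,q)=\int_0^1\big[tp\bar\Gamma+(1-t)q\Gamma\big]^{-1}dt .$$
This is the inverse of the logarithmic mean of $p\bar\Gamma$ and $q\Gamma$. The matrix $\cK_\Gamma(1,1)$ is real and symmetric. Diagonalizing $\Gamma$ and $\bar\Gamma$ by a common congruence gives
\begin{align}
\cK_\Gamma(p,q)\,(p\bar\Gamma-q\Gamma)&=\log(p/q)\,I+\cK_\Gamma(1,1)(\bar\Gamma-\Gamma),\label{eq:K1}\\
\cK_\Gamma(p,q)^{-1}&=\int_0^1p^tq^{1-t}\,(\Gamma\#_t\bar\Gamma)\,dt .\label{eq:K2}
\end{align}
Here $\#_t$ is the weighted geometric mean, which is monotone in both arguments~\cite{KA}.

Since $g(x)=1+\int_0^1\log(x+t)\,dt$, Williamson's normal form gives the entropy of a Gaussian state as
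\begin{equation}\label{eq:gauss}
H=\frac12\int_0^1\log\det\big[t\bar\Gamma+(1-t)\Gamma\big]dt+\text{const}.
\end{equation}
The constant depends only on the numbers of modes and classical variables (see~\cite{Book} for formulas of this type). If $\Gamma\succ0$, a change $\delta V$ of the covariance thus changes $H$ by $\frac12\tr[\cK_\Gamma(1,1)\,\delta V]$ to first order.

We need two facts about general states. The first is a form of the variational expression of Pusz--Woronowicz and Kosaki~\cite{Kosaki} for relative entropy:
\begin{equation}\label{eq:kosaki}
D(\sigma\|\sigma')=\int_0^1(1-t)\sup_K\Big\{2\operatorname{Re}\tr K^\dagger(\sigma-\sigma')-t\tr\sigma KK^\dagger-(1-t)\tr\sigma'K^\dagger K\Big\}dt .
\end{equation}
Unbounded $K$ are allowed if the quadratic terms are finite. To verify~\eqref{eq:kosaki}, expand $K$ between eigenbases of $\sigma$ and $\sigma'$, and use $\int_0^1\frac{(1-t)(a-b)^2}{ta+(1-t)b}dt=a\log\frac ab-a+b$. The second fact lets us differentiate entropies in infinite dimensions.

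\begin{lemma}\label{lem:reg}
Consider a family of states of finitely many modes and classical real variables. Suppose that the classical density and each moment are bounded uniformly over the family. Then there is a constant $c$ such that, for all $\rho,\rho'$ in the family and all $\delta>0$,
$$H(\rho')-H(\rho)\le-\tr\big[(\rho'-\rho)\log(\rho+\delta)\big]+c\sqrt\delta .$$
In particular, $H$ is continuous in trace norm on the family.
\end{lemma}

\begin{proof}
Let $\eta(x)=-x\log x$ and $\eta_\delta(x)=\eta(x+\delta)-\eta(\delta)$. Then $0\le\eta(x)-\eta_\delta(x)\le2\sqrt{\delta x}$. Let $\mathcal N$ be the total photon number plus $1+|v|^2$. For large $m$, the inequality $(\tr\sqrt\rho)^2\le\tr(\rho\,\mathcal N^m)\tr\mathcal N^{-m}$ bounds $\tr\sqrt\rho$ uniformly. Now apply Klein's inequality to the concave function $\eta_\delta$.
\end{proof}

\section{A matrix inequality for Costa strategies}
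In this section and the next, the channel is noisy. The rate of a strategy can be written as
\begin{equation}\label{eq:JF}
J=H(B)-H(S)+F,\qquad F=H(SR)-H(BR).
\end{equation}
Call a strategy \emph{faithful} if $\av{ZZ^T}\succ0$. For a faithful Costa strategy, $(X,U_0)$ is, up to local symplectic maps, a product of two-mode squeezed vacua with nonzero squeezing. Hence $\Gamma_{U_0U_0}\succ0$ and $V_{XU_0}$ is invertible.

Call a Costa strategy \emph{stationary} if the derivative of $F$ with respect to $\alpha$ vanishes. The second moments of $Z$ in any centered faithful strategy are matched by a stationary Costa strategy. Indeed, they determine $\beta$ and $V_{XX}$, and we take a Gaussian purification of $X$. Only the term $H(BU)$ of $F$ depends on $\alpha$. It attains its minimum because $H(BU)\ge H(U)-H(B)\to\infty$ as $\|\alpha\|\to\infty$.

Fix a faithful Costa strategy. Let $\Gamma$, $\Gamma_1$ and $\Gamma_2$ be the moment matrices of $(Z,U)$, $(S,U)$ and $(B,U)$. The first is singular, and the other two are positive definite. Let
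$$T_1(s,a,u)=(s,u),\qquad T_2(s,a,u)=(M_Ss+M_Aa,\,u).$$
With $\cK_j=\cK_{\Gamma_j}$, put
$$G(p,q)=T_1^T\cK_1(p,q)T_1-T_2^T\cK_2(p,q)T_2 .$$

\begin{theorem}\label{thm:matrix}
For a faithful stationary Costa strategy on a noisy channel, there is a matrix $\Lambda\succeq0$ with $\Gamma\Lambda=0$ such that
$$\Psi(p,q):=G(p,q)+\frac{\Lambda}{p}+\frac{\bar\Lambda}{q}\succeq0\qquad\text{for all }p,q>0,$$
and the rows and columns of $\Psi(1,1)$ indexed by $U$ vanish.
\end{theorem}

\begin{proof}
Except in Step 2 we use the coordinates $(s,x,w)=(s,\,a-\beta s,\,u-\alpha s)$, and regard $G,\Lambda,\Psi$ as quadratic forms. In these coordinates $\Gamma=\Sigma\oplus\Gamma_0$, where $\Gamma_0$ is the moment matrix of $(X,U_0)$. Vectors $(0,0,u)$ are unchanged.

\smallskip
\emph{Step 1: construction of $\Lambda$.} By~\eqref{eq:gauss}, the derivative of $F$ with respect to the covariance is $\frac12G(1,1)$. Varying $\alpha$ varies the $(S,U_0)$ block of the covariance arbitrarily. So stationarity means that this block of $G(1,1)$ vanishes. Also, $F$ is unchanged by $(U_0,\alpha)\mapsto(LU_0,L\alpha)$ for symplectic $L$. Hence $F$ is stationary under $U_0\mapsto LU_0$ alone.

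The covariance matrices of pure Gaussian states of $(X,U_0)$ form a manifold. Its tangent space at our point is
$$\mathcal T=\{\delta\text{ real symmetric}:\ m^\dagger\delta m=0\text{ for all }m\in\ker\Gamma_0\},$$
as one checks at the vacuum and transports by a symplectic map. The map from this manifold to the $XX$ block is a submersion at our point, because a faithful Gaussian state has a purification that depends smoothly on its covariance~\cite{HW}. The fibre is the orbit under $U_0\mapsto LU_0$. Consequently the $(X,U_0)$ part of $G(1,1)$ is orthogonal to $\mathcal T\cap\{\delta_{XX}=0\}$. It is therefore the sum of a matrix supported on the $XX$ block and an element of
$$\mathcal T^\perp=\{\Lambda+\bar\Lambda:\ \Lambda=\Lambda^\dagger,\ \Gamma_0\Lambda=0\}.$$
This gives a Hermitian $\Lambda$ with $\Gamma\Lambda=0$ for which $\Psi(1,1)$ annihilates all vectors $(0,0,u)$.

\smallskip
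\emph{Step 2: null vectors of $\Psi(p,q)$.} In the original coordinates let $\hat\eta=(0,0,\eta)$, with $\eta\in\mathbb C^{2k}$, and put
$$\xi=(p\bar\Gamma-q\Gamma)\hat\eta .$$
Then $T_j\xi=(p\bar\Gamma_j-q\Gamma_j)(0,\eta)$ for $j=1,2$. Apply~\eqref{eq:K1} to both terms of $G$. The two multiples of $\log(p/q)$ cancel, and $G(p,q)\xi=G(1,1)(\bar\Gamma-\Gamma)\hat\eta$. From $\Lambda\Gamma=0$ we get $\Lambda\xi/p=\Lambda(\bar\Gamma-\Gamma)\hat\eta$ and $\bar\Lambda\xi/q=\bar\Lambda(\bar\Gamma-\Gamma)\hat\eta$. Therefore
\begin{equation}\label{eq:null}
\Psi(p,q)\xi=\Psi(1,1)(\bar\Gamma-\Gamma)\hat\eta=0,
\end{equation}
because $(\bar\Gamma-\Gamma)\hat\eta=-i\Omega\hat\eta$ has only $U$ components.

\smallskip
\emph{Step 3: elimination of $s$.} By homogeneity, take $p=1$ and $q=1/y$. We have $T_2(s,x,w)=Ts+(M_Ax,w)$, where $Ts=((M_S+M_A\beta)s,\alpha s)$. The matrix $\Gamma_2-T\Sigma T^T$ is the moment matrix of $(M_AX+W,U_0)$. It is positive definite, since the channel is noisy and $\Gamma_{U_0U_0}\succ0$. By monotonicity of the geometric mean,
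$$\Xi(t):=\Gamma_2\#_t\bar\Gamma_2-T\Sigma T^T\succ0 .$$
Put $\ell=\int_0^1y^{t-1}dt$. By~\eqref{eq:K2},
$$\cK_2^{-1}=\ell\,T\Sigma T^T+f(y),\qquad f(y)=\int_0^1y^{t-1}\Xi(t)\,dt .$$
The first term of $G$ is the form $s^\dagger(\ell\Sigma)^{-1}s+w^\dagger\cK_{\Gamma_{U_0U_0}}w$. For any vector $v$, the Cauchy--Schwarz inequality gives
$$(Ts+v)^\dagger\cK_2(Ts+v)\le s^\dagger(\ell\Sigma)^{-1}s+v^\dagger f(y)^{-1}v,$$
with equality at $s=\ell\Sigma T^Tf(y)^{-1}v$. So the minimum of $\Psi(1,1/y)$ over $s$ exists. It is a form $\Psi_*(y)$ in $(x,w)$, analytic in $y>0$, whose $XX$ block is
$$\Theta(y)=\Lambda_{XX}+y\bar\Lambda_{XX}-M_A^T\big[f(y)^{-1}\big]_{BB}M_A .$$
It suffices to show that $\Psi_*(y)\succeq0$ and $\Lambda\succeq0$.

Choose a basis $\eta_1,\dots,\eta_{2k}$ with $\Gamma_{U_0U_0}\eta_j=y_j\bar\Gamma_{U_0U_0}\eta_j$. Then $y_j>0$, and $y_j\ne1$ because $\Omega_{UU}$ is invertible. The vectors $x_j=V_{XU_0}\eta_j$ form a basis of $\mathbb C^{2k}$, and so do the vectors $w_j=\bar\Gamma_{U_0U_0}\eta_j$. By~\eqref{eq:null},
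\begin{equation}\label{eq:null2}
\big((y-1)x_j,\ (y-y_j)w_j\big)\in\ker\Psi_*(y)\qquad\text{for all }y>0 .
\end{equation}
If $y\notin\{y_j\}$, every vector is therefore congruent modulo the kernel to one with $w=0$. By continuity, $\Psi_*\succeq0$ will follow from $\Theta\succeq0$. Moreover, \eqref{eq:null2} gives
$$(y-1)^2\,x_j^\dagger\Theta(y)x_l=(y-y_j)(y-y_l)\,(0,w_j)^\dagger\Psi_*(y)(0,w_l).$$
Thus $x_j^\dagger\Theta(y)x_l$ vanishes at $y_j$ and at $y_l$, and has a double zero if $y_j=y_l$.

\smallskip
\emph{Step 4: operator convexity.} For $\operatorname{Im}y>0$, the matrix $f(y)$ has negative definite imaginary part. So $f(y)^{-1}$ is analytic off $(-\infty,0]$, Hermitian on $(0,\infty)$, and has positive imaginary part in the upper half plane. The Nevanlinna representation of matrix functions with these properties~\cite{GT} yields
$$\Theta(y)=\Theta_0+y\Theta_1+\int_{[0,\infty)}\Big(\frac1{y+\lambda}-\frac{\lambda}{1+\lambda^2}\Big)\Pi(d\lambda),$$
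with a positive semidefinite matrix measure $\Pi$. Newton's interpolation formula at the zeros $y_j,y_l$ gives
$$x_j^\dagger\Theta(y)x_l=(y-y_j)(y-y_l)\int\frac{x_j^\dagger\Pi(d\lambda)x_l}{(y_j+\lambda)(y_l+\lambda)(y+\lambda)} .$$
For $x=\sum_jc_jx_j$, put $x(\lambda)=\sum_jc_j\frac{y-y_j}{y_j+\lambda}x_j$. Then
$$x^\dagger\Theta(y)x=\int\frac{x(\lambda)^\dagger\Pi(d\lambda)x(\lambda)}{y+\lambda}\ge0 .$$
This proves $\Psi\succeq0$. It also shows that $\Lambda_{XX}+y\bar\Lambda_{XX}\succeq0$ for all $y>0$, so $\Lambda_{XX}\succeq0$. Finally, $\Lambda$ is supported on $\ker\Gamma_0$, and a vector of this kernel is determined by its $X$ component because $\Gamma_{U_0U_0}\succ0$. Hence $\Lambda\succeq0$.
\end{proof}

\section{Optimality of Costa strategies}
Call a strategy \emph{regular} if the following hold. The system $R$ consists of finitely many modes, and possibly a nondegenerate classical Gaussian vector independent of $S$. All moments of $(Z,R)$ are finite, and $\av Z=0$.

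\begin{theorem}\label{thm:extremal}
On a noisy channel, the rate of a faithful regular strategy is at most the rate of any stationary Costa strategy with the same matrix $\av{ZZ^T}$.
\end{theorem}

\begin{proof}
Take the two strategies to be independent. Write $Z^g=(S^g,A^g)$ and $B^g$ for the variables of the Costa strategy. The symbols $V,\Gamma,\Lambda,G$ refer to that strategy. Gaussian states maximize entropy at fixed covariance, so $H(B)\le H(B^g)$. By~\eqref{eq:JF} it remains to compare the values of $F$.

\smallskip
\emph{Step 1: a path of strategies.} For $0\le\phi\le\pi/2$, use beam splitters on the modes and a rotation on the classical variables to form
$$Z^+=\cos\phi\,Z+\sin\phi\,Z^g,\qquad Z^-=-\sin\phi\,Z+\cos\phi\,Z^g .$$
The joint state of two copies of $W$ is invariant under this rotation. So the corresponding outputs $B^\pm$ are the same rotations of $B$ and $B^g$.

The variables $Z^+$, with the auxiliary system $(R,U,S^-)$, form a regular strategy with the same second moments as $Z$. Since rotations preserve volume, its value of $F$ is
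\begin{equation}\label{eq:Fphi}
F(\phi)=H(SR)+H(S^gU)-H(B^+RUS^-).
\end{equation}
The states depend continuously on $\phi$ in trace norm, because rotations act continuously on integrable densities. So $F(\phi)$ is continuous by Lemma~\ref{lem:reg}. Its values at $0$ and $\pi/2$ are those of the given strategy and of the Costa strategy, respectively.

Suppose that we apply the construction twice, with angles $\phi,\phi'$ and two independent copies of the Costa strategy. We may rotate these copies into each other, including their $U$ systems, without changing their joint state. After a suitable rotation, the result is the construction with a single angle $\psi$, where $\cos\psi=\cos\phi\cos\phi'$, together with an independent copy of $(S^g,U)$ in the auxiliary system. This copy does not affect $F$.

A continuous function with nonnegative lower right derivative is nondecreasing. We apply this in the additive parameter $-\log\cos^2\phi$. It is thus enough to prove, for every regular strategy with the given moments, that
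\begin{equation}\label{eq:goal}
\dot F:=\liminf_{\phi\to0}\frac{F(\phi)-F(0)}{\phi^2}\ge0 .
\end{equation}
Let $\rho_\phi$ be the state of $B^+R$, and let $\rho=\rho_0$. By~\eqref{eq:Fphi},
\begin{equation}\label{eq:three}
F(\phi)-F(0)=I(B^+R;S^-U)-\big[H(\rho_\phi)-H(\rho)\big]-\big[H(S^-U)-H(S^gU)\big].
\end{equation}

\smallskip
\emph{Step 2: first order correlations.} Define a vector $Y$ of Hermitian trace class operators on $BR$, indexed by the coordinates of $(Z,U)$, by
$$\av{K_{B^+R}\otimes(Z^-,U)}=\phi\,\tr(YK)+o(\phi)\qquad\text{for bounded }K .$$
This expansion, and that of $\rho_\phi$ below, hold in trace norm because all moments are finite.

Let $\hat K$ be the image of $K$ under the adjoint of the channel, an observable of $ZR$. Let $\partial\hat K$ be the vector of its derivatives under displacements of $Z$. Pad both $Z$ and $\partial\hat K$ with zeros in the $U$ coordinates. Then
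\begin{equation}\label{eq:Y}
\tr(YK)=V\av{\partial\hat K}-\tfrac12\av{Z\hat K+\hat KZ}=\Gamma\av{\partial\hat K}-\av{Z\hat K}.
\end{equation}
For a Weyl operator on $B$ tensored with an operator on $R$, the first equality follows by differentiating the product of the characteristic functions of the two strategies. The second uses $[Z,\hat K]=i\Omega\,\partial\hat K$. Both extend to bounded $K$ by moving the derivative onto the state.

Since the channel is noisy, the support of $\rho$ is the whole space of $B$ tensored with the support of $\rho_R$. We restrict to this space, on which $Y$ is also supported. Let $p_i>0$ be the eigenvalues of $\rho$, and let $Y_{ij}$ be the vector of matrix elements of $Y$ in an eigenbasis. Note that $Y_{ji}=\bar Y_{ij}$.

If $\Gamma m=0$, then~\eqref{eq:Y} and the Cauchy--Schwarz and Kadison--Schwarz inequalities give
$$|\tr(m^\dagger Y\,K)|^2\le(m_Z^\dagger\Gamma_{ZZ}m_Z)\,\tr\rho K^\dagger K .$$
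Here we used that the two strategies have the same moments. Optimizing over $K$ gives $\sum_{ij}|m^\dagger Y_{ij}|^2/p_i\le m_Z^\dagger\Gamma_{ZZ}m_Z$. As $\Lambda\succeq0$ and $\Gamma\Lambda=0$, we obtain
\begin{equation}\label{eq:gram}
\sum_{ij}Y_{ij}^\dagger\Big(\frac\Lambda{p_i}+\frac{\bar\Lambda}{p_j}\Big)Y_{ij}\le2\tr(\Lambda_{ZZ}\Gamma_{ZZ}).
\end{equation}

The vector $Y^{(2)}=T_2Y$ describes the correlations with $(B^-,U)$. It can be computed as in~\eqref{eq:Y}, directly at the outputs. The displacement derivatives of $K$ are $[D,K]$, where $D=(i\Omega_{BB})^{-1}B$ is a vector of anti-Hermitian operators. Let $b_{ij}$ and $d_{ij}$ be the matrix elements of $B$ and $D$, padded with zeros in the $U$ coordinates. The result is
\begin{equation}\label{eq:Y2}
Y^{(2)}_{ij}=(p_i-p_j)(\operatorname{Re}\Gamma_2)d_{ij}-\tfrac12(p_i+p_j)b_{ij}=(p_i\bar\Gamma_2-p_j\Gamma_2)d_{ij}.
\end{equation}

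Integration by parts in the classical noise gives $|\tr\rho[D_l,K]|^2\le\epsilon^{-1}\tr\rho K^\dagger K$. Hence the sum $\sum_{ij}(p_i-p_j)^2|d_{ij}|^2/p_i$ is finite. So is $\sum_{ij}p_i|b_{ij}|^2$. By~\eqref{eq:Y2} and the symmetry in $i,j$, it follows that
\begin{equation}\label{eq:finite}
\sum_{ij}\frac{|Y^{(2)}_{ij}|^2}{\min(p_i,p_j)}<\infty,\qquad
\sum_{ij}|Y^{(2)}_{ij}|\,|d_{ij}|\Big(1+\Big|\log\frac{p_i}{p_j}\Big|\Big)<\infty .
\end{equation}
The second bound uses Cauchy--Schwarz and $|\log(p_i/p_j)|\le|p_i-p_j|/\min(p_i,p_j)$.

\smallskip
\emph{Step 3: the three terms of~\eqref{eq:three}.} Let $Y^{(1)}=T_1Y$ and $\zeta=(S^-,U)$. Apply~\eqref{eq:kosaki} to the mutual information, with $K=\phi\sum_cK_c\otimes\zeta_c$ and bounded $K_c$. Let $\kappa_{ij}$ be the vector of matrix elements of the $K_c$. Since $\av\zeta=0$, the expression in braces, divided by $\phi^2$, tends to
$$\sum_{ij}\Big(2\operatorname{Re}\kappa_{ij}^\dagger Y^{(1)}_{ij}-\kappa_{ij}^\dagger\big[tp_i\bar\Gamma_1+(1-t)p_j\Gamma_1\big]\kappa_{ij}\Big).$$
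We optimize over $\kappa$ for each $t$ and use Fatou's lemma. The symmetry $(i,j,t)\mapsto(j,i,1-t)$ replaces the weight $1-t$ by $1/2$. Thus
\begin{equation}\label{eq:t1}
\liminf_{\phi\to0}\frac{2I(B^+R;S^-U)}{\phi^2}\ge\sum_{ij}Y^{(1)\dagger}_{ij}\cK_1(p_i,p_j)Y^{(1)}_{ij}.
\end{equation}

Next, $\rho_\phi$ is the image of $\rho$ under the Gaussian channel whose adjoint is
$$e^{i\theta\cdot B}\mapsto e^{i\cos\phi\,\theta\cdot B}\,e^{-\frac12\sin^2\phi\;\theta^TV_{BB}\theta}.$$
Expanding in $\phi$ gives $\rho_\phi=\rho+\frac{\phi^2}2\sum_l[Y^{(2)}_l,D_l]+O(\phi^4)$, where $l$ runs over the coordinates of $B$. Apply Lemma~\ref{lem:reg} with $\delta=\phi^6$. Since $|\log\frac{p_i+\delta}{p_j+\delta}|\le|\log\frac{p_i}{p_j}|$, dominated convergence and~\eqref{eq:finite} give
$$\limsup_{\phi\to0}\frac{2[H(\rho_\phi)-H(\rho)]}{\phi^2}\le\sum_{ij}Y^{(2)\dagger}_{ij}d_{ij}\log\frac{p_i}{p_j}.$$
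By~\eqref{eq:K1} and~\eqref{eq:Y2},
$$d_{ij}\log(p_i/p_j)=\cK_2(p_i,p_j)Y^{(2)}_{ij}+\cK_2(1,1)b_{ij}.$$
For a coordinate $c$ of $B$ we have $\tr(Y^{(2)}_cB_l)=0$, because $B$ and $B^g$ have the same moments. For a coordinate $c$ of $U$, this trace is the entry $(V_{BU})_{lc}$ of the cross covariance $V_{BU}=MV_{ZU}$. Therefore
\begin{equation}\label{eq:t2}
\limsup_{\phi\to0}\frac{2[H(\rho_\phi)-H(\rho)]}{\phi^2}\le\sum_{ij}Y^{(2)\dagger}_{ij}\cK_2(p_i,p_j)Y^{(2)}_{ij}+\tr\big[\cK_2(1,1)_{UB}V_{BU}\big].
\end{equation}

Finally, $(S^-,U)$ is Gaussian. It differs from $(S^g,U)$ only by a factor $\cos\phi$ in the cross covariance. By~\eqref{eq:gauss},
\begin{equation}\label{eq:t3}
\lim_{\phi\to0}\frac{2[H(S^-U)-H(S^gU)]}{\phi^2}=-\tr\big[\cK_1(1,1)_{US}V_{SU}\big].
\end{equation}

\smallskip
\emph{Step 4: positivity.} Substituting~\eqref{eq:t1}--\eqref{eq:t3} in~\eqref{eq:three} yields
$$2\dot F\ge\sum_{ij}Y_{ij}^\dagger G(p_i,p_j)Y_{ij}+\tr\big[G(1,1)_{UZ}V_{ZU}\big].$$
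By Theorem~\ref{thm:matrix}, $G(1,1)_{UZ}=-(\Lambda+\bar\Lambda)_{UZ}$. The $ZZ$ block of $\Gamma\Lambda=0$ reads $\Gamma_{ZZ}\Lambda_{ZZ}+V_{ZU}\Lambda_{UZ}=0$. So the last trace equals $2\tr(\Lambda_{ZZ}\Gamma_{ZZ})$, and~\eqref{eq:gram} gives
$$2\dot F\ge\sum_{ij}Y_{ij}^\dagger\Psi(p_i,p_j)Y_{ij}\ge0 .$$
This proves~\eqref{eq:goal}.
\end{proof}

\section{The entanglement-assisted capacity}
We now drop the assumption that the channel is noisy. Call a strategy \emph{simple} if $R$ is finite-dimensional, the photon number of $A$ is bounded, and $\omega^s$ depends only on the cell $\hat s$ containing $s$ in some finite partition.

\begin{lemma}\label{lem:approx}
Consider a strategy with mean photon number at most $P$, where $P>0$, and with $I(R;S)<\infty$. For every $\gamma>0$ there is a faithful simple strategy with mean photon number less than $P$ whose rate is smaller by less than $\gamma$. This remains true after sufficiently weak classical Gaussian noise is added to $B$, or after $B$ is truncated to a sufficiently large finite dimension.
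\end{lemma}

\begin{proof}
Truncate $R$ to a large finite dimension. Truncate $A$ to a large photon number, replacing it by the vacuum if the truncation fails. Average $\omega^s$ over the cells of a fine finite partition. Finally, with a small probability replace $A$ by a product of nontrivial mixtures of $|0\rangle$ and $|1\rangle$ whose mean photon number is below $P$. The last step makes the strategy faithful and the photon constraint strict.

None of these operations increases $I(R;S)$. As they are refined, and as the added noise or the output truncation is removed, the state of $BR$ converges in trace norm. The claim follows from the lower semicontinuity of mutual information.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Converse.} Let $J^*$ be the supremum in the theorem. Consider a code of length $n$, and let $R$ consist of the message and the receiver's share of the entanglement. This is a strategy for the $n$-fold channel, with $I(R;S^n)=0$. If the code has $\mathsf M$ messages and error probability $\varepsilon$, then Fano's inequality, data processing and the chain rule give
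$$(1-\varepsilon)\log\mathsf M-\log2\le I(R;B^n).$$
So it suffices to bound the rate of this strategy by $nJ^*$.

By Lemma~\ref{lem:approx}, at an arbitrarily small cost we may assume that the strategy is simple and faithful and that the channel is noisy. Adding noise cannot increase $J^*$, by data processing.

Now permute the $n$ uses at random, multiply the variables $Z$ of each use by an independent random sign, and include these random choices in $R$. The law of $S^n$ is invariant under these operations, and the channel is covariant. So $I(R;S^n)$ is unchanged and $I(R;B^n)$ does not decrease. After embedding $R$ in a mode, we have a faithful regular strategy. Its input moment matrix is a direct sum of $n$ equal blocks, each with mean photon number at most $P$.

Choose a stationary Costa strategy for one block. Its $n$-fold product is again stationary, since $G(1,1)$ for the product is the direct sum of the individual matrices. By Theorem~\ref{thm:extremal}, the rate is at most $nJ^*$.

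\smallskip
\emph{Achievability.} We use the following case of the theorem of Dupuis~\cite{Dupuis}. For a finite-dimensional channel with a finite i.i.d.\ classical state known non-causally to the sender, the rate $I(R;B)-I(R;S)$ of every finite-dimensional strategy is achievable with entanglement assistance.

Approximate a given Costa strategy as in Lemma~\ref{lem:approx}, with $B$ truncated. Regard $\hat S$ as the state, and the remaining randomness of $S$ as channel noise. Note that $I(R;S)=I(R;\hat S)$. Take $m$ copies, and project $A^m$ onto total photon number at most $mP$, replacing it by the vacuum on failure. By the law of large numbers and gentle measurement, this changes the state by $o(1)$. It leaves $I(R^m;\hat S^m)$ unchanged, and it changes $I(R^m;B^m)$ by $o(m)$, by Fannes' inequality.

Now apply Dupuis's theorem to the $m$-fold channel with its input restricted to this subspace. Every code for that channel satisfies the photon constraint. Letting $m\to\infty$ and $\gamma\to0$ completes the proof.
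\end{proof}

\subsection{Loss, amplifier and additive noise channels}
Let $C_E^0(P)$ be the assisted capacity without interference. For any Costa strategy within the photon constraint,
\begin{equation}\label{eq:loss}
J=I(U;B|S)-I(U;S|B),\qquad I(U;B|S)\le C_E^0(P).
\end{equation}
Moreover, $C_E^0(P)$ is the supremum of $I(U;B|S)$ over such strategies with $\beta=0$.

Consider the one-mode channel that maps a coherent state $|z\rangle$ to a thermal state with $N_0$ photons, displaced by $\sqrt\kappa z+S$. Here $\kappa>0$, $N_0\ge\max(0,\kappa-1)$, and $S$ is circularly symmetric complex Gaussian with $\mathbb E|S|^2=Q$.

\begin{corollary}\label{cor:single}
For this channel and $P,Q>0$,
$$C_E(P)=\max\big[g(N)+g(n_B)-g(\nu_+)-g(\nu_-)\big].$$
The maximum is over $N\ge0$ and real $\alpha,\beta$ with $N+\beta^2Q\le P$, where
\begin{gather*}
a=1+\sqrt\kappa\beta,\qquad n_B=\kappa N+N_0+a^2Q,\qquad n_U=N+\alpha^2Q,\qquad c=\sqrt{\kappa N(N+1)}+a\alpha Q,\\
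\nu_\pm=\tfrac12\Big(\sqrt{(n_B+n_U+1)^2-4c^2}-1\pm(n_B-n_U)\Big).
\end{gather*}
Furthermore, $C_E(P)<C_E^0(P)$.
\end{corollary}

\begin{proof}
In the converse above, replace the random signs by random phase rotations through multiples of $\pi/2$. Then $X$ is thermal, say with $N$ photons, and $\beta$ is a complex scalar. Take $(X,U_0)$ to be a two-mode squeezed vacuum. The function $F$ is invariant under rotating $S$ and $U$ in opposite directions. So a maximizer among the invariant displacements $S\mapsto\alpha\bar S$, $\alpha\in\mathbb C$, is stationary among all linear displacements.

The rate of this strategy is the stated expression with $|a|,|\alpha|,|c|$ in place of $a,\alpha,c$. We have
\begin{equation}\label{eq:q}
g(\nu_+)+g(\nu_-)=2+\int_0^1\log q(t)\,dt,\qquad q(t)=(n_B+t)(n_U+1-t)-|c|^2 .
\end{equation}
Replacing $a$ and $\alpha$ by their moduli does not decrease $|c|$ and does not increase $|\beta|$. So real parameters suffice. The maximum is attained because the rate tends to $-\infty$ as $|\alpha|\to\infty$, uniformly in the other parameters.

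Let $m(t)=\kappa N+N_0+t$, and let $q_0$ be $q$ with $Q=0$. A direct computation gives
$$I(U;S|B)=\int_0^1\log\frac{q(t)m(t)}{q_0(t)(n_B+t)}dt
=\int_0^1\log\Big(1+\frac{Q\big(\alpha m(t)-a\sqrt{\kappa N(N+1)}\big)^2}{q_0(t)(n_B+t)}\Big)dt .$$
This is positive unless $\alpha=0$ and $aN=0$. In that case $N<P$, so $I(U;B|S)\le C_E^0(N)<C_E^0(P)$. Here $C_E^0$ is strictly increasing because it is concave and unbounded. The strict inequality now follows from~\eqref{eq:loss}.
\end{proof}

\section{The cost of known interference}
\begin{theorem}\label{thm:gap}
For every channel~\eqref{eq:channel} and $P>0$,
$$C_E^0(P)-\operatorname{rank}(M_S)\log\frac e2\ \le\ C_E(P)\ \le\ C_E^0(P).$$
The constant $\log(e/2)$ cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and~\eqref{eq:loss}. For the lower bound, take $\beta=0$ and any pure Gaussian state of $(X,U_0)$. We choose $\alpha$ to make $I(U;S|B)=I(S;BU)-I(S;B)$ small. By continuity of Gaussian entropies we may assume that the channel is noisy.

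Let $\Gamma'$ be the moment matrix of $(M_AX+W,U_0)$, and write
$$t\bar\Gamma'+(1-t)\Gamma'=\begin{pmatrix}m_t&C\\C^T&r_t\end{pmatrix},\qquad q_t=r_t-C^Tm_t^{-1}C\succeq0 .$$
Take Costa's coefficient for the real covariance matrix, $\alpha=C^Tm_{1/2}^{-1}M_S$. By~\eqref{eq:gauss},
$$I(S;B)=\frac12\int_0^1\log\det\big(I+\Sigma M_S^Tm_t^{-1}M_S\big)dt .$$
The same formula gives $I(S;BU)$ if $m_t^{-1}$ is replaced by $m_t^{-1}+\Delta^\dagger q_t^{-1}\Delta$, where $\Delta=C^T(m_{1/2}^{-1}-m_t^{-1})$.

After a real congruence, $m_t=I+(t-\frac12)L$ with $L$ Hermitian, and $\Delta=(t-\frac12)C^TLm_t^{-1}$. Note that $m_0m_1=I-L^2/4\preceq I$. Since $r_t$ is affine in $t$ and $q_0,q_1\succeq0$,
$$q_t\succeq C^T\big[(1-t)m_0^{-1}+tm_1^{-1}-m_t^{-1}\big]C
=t(1-t)\,C^TL^2(m_0m_1m_t)^{-1}C\succeq t(1-t)\,C^TL^2m_t^{-1}C .$$
Hence $\Delta m_t\Delta^\dagger\preceq\frac{(t-1/2)^2}{t(1-t)}q_t$. Equivalently, $\Delta^\dagger q_t^{-1}\Delta\preceq\frac{(t-1/2)^2}{t(1-t)}m_t^{-1}$, and so
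$$m_t^{-1}+\Delta^\dagger q_t^{-1}\Delta\preceq\frac{m_t^{-1}}{4t(1-t)} .$$
It follows that
$$I(U;S|B)\le\frac{\operatorname{rank}(M_S)}2\int_0^1\log\frac1{4t(1-t)}\,dt=\operatorname{rank}(M_S)\log\frac e2 .$$

For sharpness, take $\kappa=1$ and $N_0=0$ in Corollary~\ref{cor:single}. Then $C_E^0(P)=2g(P)$ and $\operatorname{rank}(M_S)=2$. Put $c_1=a\sqrt{N+1}-\alpha\sqrt N$ and $c_2=\alpha\sqrt{N+1}-a\sqrt N$. The polynomial in~\eqref{eq:q} and the coefficient $a$ satisfy
$$q(t)=t(1-t)+Q\big[(1-t)c_1^2+tc_2^2\big],\qquad a=c_1\sqrt{N+1}+c_2\sqrt N .$$
We claim that
\begin{equation}\label{eq:identric}
\int_0^1\log\big[(1-t)c_1^2+tc_2^2\big]dt\ge\log\frac{(|c_1|+|c_2|)^2}4\ge\log\frac{a^2}{4(P+1)} .
\end{equation}
The second inequality is immediate. For the first, by scaling, symmetry and continuity we may take $(|c_1|,|c_2|)=(\cosh d,\sinh d)$. It then reads $2d-g(\sinh^2d)\le\log(4/e)$. The left side tends to $\log(4/e)$ as $d\to\infty$. With $\nu=\sinh^2d$, its derivative is $2-2\sqrt{\nu(\nu+1)}\log(1+1/\nu)$. This is nonnegative because the logarithmic mean dominates the geometric mean, which proves the claim.

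As $Q\to\infty$, the constraint $\beta^2Q\le P$ forces $a\to1$, and $g(n_B)-\log Q\to1$ uniformly. By Corollary~\ref{cor:single}, \eqref{eq:q} and~\eqref{eq:identric},
$$\limsup_{Q\to\infty}C_E(P)\le g(P)+\log\frac{4(P+1)}e .$$
In this limit the loss is at least $g(P)-\log\frac{4(P+1)}e$, which tends to $2\log(e/2)$ as $P\to\infty$.
\end{proof}

\section{Conclusion}
For bosonic Gaussian channels with classical Gaussian interference, the optimization over quantum auxiliary systems is solved by a displaced Gaussian purification with as many modes as the input. This determines the entanglement-assisted capacity and the largest possible cost of the interference.

We used that $S$ is classical in Theorem~\ref{thm:matrix}, where it separates from the pure state of $(X,U_0)$ and can be eliminated. We have not treated quantum interference whose purification is held by the sender. Our converse is also a weak converse, and gives no strong converse or second order term.

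\begin{thebibliography}{99}
\bibitem{BG} S. Beigi and A. Gohari, Quantum achievability proof via collision relative entropy, \emph{IEEE Trans. Inf. Theory} 60 (2014).
\bibitem{Dupuis} F. Dupuis, Coding for quantum channels with side information at the transmitter, arXiv:0805.3352; \emph{Proc. IEEE ISIT} (2009).
\bibitem{BCN} H. Boche, N. Cai and J. N\"otzel, The classical-quantum channel with random state parameters known to the sender, arXiv:1506.06479.
\bibitem{AJW} A. Anshu, R. Jain and N. A. Warsi, Building blocks for communication over noisy quantum networks, \emph{IEEE Trans. Inf. Theory} 65 (2019).
\bibitem{Costa} M. Costa, Writing on dirty paper, \emph{IEEE Trans. Inf. Theory} 29 (1983).
\bibitem{GP} S. I. Gel'fand and M. S. Pinsker, Coding for channel with random parameters, \emph{Probl. Control Inf. Theory} 9 (1980).
\bibitem{PeregEA} U. Pereg, Entanglement-assisted capacity of quantum channels with side information, arXiv:1909.09992.
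\bibitem{PeregDPC} U. Pereg, Bosonic dirty paper coding, arXiv:2101.00595.
\bibitem{HW} A. S. Holevo and R. F. Werner, Evaluating capacities of bosonic Gaussian channels, \emph{Phys. Rev. A} 63 (2001).
\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, \emph{IEEE Trans. Inf. Theory} 48 (2002).
\bibitem{EPnI} OpenAI, The entropy photon-number inequality, preprint (2026), github.com/openai/math.
\bibitem{ALG} G. Adesso, L. Lami and V. Giovannetti, Classical capacity of single-mode bosonic Gaussian channels, arXiv:2610.22308.
\bibitem{GA} Y. Gao and G. Adesso, Entanglement cost and classical capacity of multimode Gaussian states and channels, arXiv:2611.22915.
\bibitem{GN} Y. Geng and C. Nair, The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages, \emph{IEEE Trans. Inf. Theory} 60 (2014).
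\bibitem{KS} R. K\"onig and G. Smith, The entropy power inequality for quantum systems, \emph{IEEE Trans. Inf. Theory} 60 (2014).
\bibitem{DT} G. De Palma and D. Trevisan, The conditional entropy power inequality for bosonic quantum systems, \emph{Commun. Math. Phys.} 360 (2018).
\bibitem{KA} F. Kubo and T. Ando, Means of positive linear operators, \emph{Math. Ann.} 246 (1980).
\bibitem{Book} R. Rubboli, B. Regula, M. Berta, L. Lami and M. Tomamichel, Entropic measures of quantum information, arXiv:2611.08254.
\bibitem{Kosaki} H. Kosaki, Relative entropy of states: a variational expression, \emph{J. Operator Theory} 16 (1986).
\bibitem{GT} F. Gesztesy and E. Tsekanovskii, On matrix-valued Herglotz functions, \emph{Math. Nachr.} 218 (2000).
\end{thebibliography}

\end{document}
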